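# Context-Based Dynamic Pricing with Dispersed Contextual Effect: Optimal Regret for the Partially Linear Demand Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic pricing when the expected demand at price $p$ and context $x\in[0,1]^d$ is $f(p)+a^\top x$, where $a$ is unknown and $f$ is an unknown $k$th-order smooth function with parameter $\delta$. Bu, Simchi-Levi and Wang proved the regret bound $\widetilde O\big(d(\sqrt T\vee(\delta T^{k+1})^{1/(2k+1)})\big)$ and matched its dependence on $T$ and $\delta$ using instances with $a=0$. We show that the rate is polynomially smaller when the context moves demand. Every instance has a concentration parameter $\Lambda\in[1,\sqrt T]$, which is bounded whenever $a^\top x$ has a bounded density. For every $k>1$, we determine the optimal regret jointly in $T$, $\delta$ and $\Lambda$, up to logarithmic factors. For constant $\delta$ and $\Lambda$, the exponent $\frac{k+1}{2k+1}$ falls to $\frac{k+1}{3k-1}$ when $2<k<3$, and to $\frac12$ when $k\ge3$. Our algorithm does not know $\Lambda$, needs no concavity or unimodality of revenue, and recovers the earlier bound in the worst case.

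## 1 Introduction

A seller who observes product and market features can use them to predict demand before choosing a price. The partially linear model treats the effect of these features as linear and leaves the price response non-parametric. It therefore allows revenue curves with several peaks or with flat stretches.

Bu, Simchi-Levi and Wang [6] call this problem dynamic pricing with linear contextual effect (DPLCE). Their Theorems 3 and 4 identify its worst-case regret as $\widetilde\Theta(\sqrt T\vee(\delta T^{k+1})^{1/(2k+1)})$, which is also the rate without contexts [21]. Their hard instances have $a=0$, so the context plays no role in them. This leaves open what is achievable when the context matters. A varying context forces the seller to learn many optimal prices, but it also varies prices at no cost and makes near-ties between distant prices rare. We determine the net effect.

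The model is as follows. In period $t=1,\dots,T$, with $T\ge2$, the seller sees $x_t\in[0,1]^d$, posts $p_t\in[\underline p,\overline p]\subset(0,\infty)$, and observes
$$D_t=f(p_t)+a^\top x_t+\varepsilon_t,\qquad \|a\|_2\le\bar a .$$
Given everything that precedes it, the noise $\varepsilon_t$ is centered and sub-Gaussian with variance proxy $\sigma^2$. The contexts may be i.i.d., as in [6], or may depend on the history $\mathcal H_{t-1}$. Write $u_t=a^\top x_t$, $h(p)=pf(p)$, and
$$\mathrm{gap}(u,p)=\max_{p'\in[\underline p,\overline p]}\big(h(p')+up'\big)-\big(h(p)+up\big).$$
The regret of a policy $\pi$ is $R^\pi(T)=\mathbb E\sum_{t\le T}\mathrm{gap}(u_t,p_t)$.

**Concentration of the contextual effect.** The *concentration* of an instance is the smallest $\Lambda\ge1$ such that, almost surely,
$$\mathbb P(a^\top x_t\in U\mid\mathcal H_{t-1})\le\Lambda T^{-1/2}\quad\text{for all }t\text{ and all intervals }U\text{ of length }T^{-1/2}.$$
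Every instance has $\Lambda\le\sqrt T$, so this definition adds no assumption. If the contexts are i.i.d. with density at most $\rho$ and $a\neq0$, then $\Lambda\le1\vee(\rho/\|a\|_\infty)$. One feature with a nonzero coefficient and a bounded conditional density already makes $\Lambda$ a constant, even if the other features are discrete.

### 1.1 Main results

Constants may depend on $k,\underline p,\overline p,\bar a,\sigma$ and the derivative bound $C_0$ in Assumption 1. They never depend on $T,d,\delta$ or $\Lambda$. A tilde also hides powers of $\log(dT)$. Define
$$\Psi_0=(\delta T^{k+1})^{\frac1{2k+1}},\qquad \Psi_1=\big(\delta^4(\Lambda T)^{k+1}\big)^{\frac1{3k-1}},$$
$$\Psi_2=(\delta\Lambda)^{\frac1{2k-4}}\sqrt T,\qquad \Psi_3=\delta^{\frac1{k-1}}(\Lambda T)^{\frac{2k-1}{5k-5}},$$
and
$$\Psi=\begin{cases}\min\{\Psi_0,\Psi_1\},&1<k\le3,\\ \min\{\Psi_0,\Psi_2,\Psi_3\},&k>3.\end{cases}\tag{1}$$

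**Statistical complexity for DPLCE.** Theorem 1 gives a polynomial-time algorithm with regret $\widetilde O(d(\sqrt T\vee\Psi))$. It has the same assumptions, inputs and factor $d$ as Theorem 3 of [6], with $\Psi_0$ replaced by $\Psi\le\Psi_0$. Theorem 2 gives the lower bound $\Omega(\sqrt T\vee\Psi)$ for every $\delta$ and every $\Lambda$ above a constant.

**Faster rates under dispersed contexts.** For fixed $d$, $\delta$ and such a $\Lambda$, the optimal regret is
$$\widetilde\Theta\big(T^{\frac{k+1}{2k+1}}\big)\ \text{ if }1<k\le2,\qquad \widetilde\Theta\big(T^{\frac{k+1}{3k-1}}\big)\ \text{ if }2\le k\le3,\qquad \widetilde\Theta(\sqrt T)\ \text{ if }k\ge3 .\tag{2}$$
The exponent of [6] thus drops for every $k>2$: from $7/12$ to $7/13$ at $k=5/2$, and from $4/7$ to $1/2$ at $k=3$. Smoothness three is necessary and sufficient for the parametric rate, which the earlier bound approaches only as $k\to\infty$.

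### 1.2 Related work

**Non-contextual dynamic pricing.** The rate $\sqrt T$ for parametric demand is classical [5]. For smooth, possibly multimodal revenue, [21] obtain $\widetilde\Theta(T^{(k+1)/(2k+1)})$, and [22] show that this rate cannot in general be attained without knowing $k$.

**Context-based dynamic pricing.** The closest work is [6], together with its journal version on separable models [7]. For DPLCE, [12] improve the dependence on $d$ and keep the exponent of $T$. To our knowledge, no smaller exponent was known for DPLCE without a shape restriction on revenue.

A parallel literature studies the purchase probability $1-F(p-\theta^\top x)$ with $F$ of smoothness $k$. Without shape restrictions, the optimal exponent is again $\frac{k+1}{2k+1}$ [13]. Under strong unimodality, [11] obtain $\frac{2k-1}{4k-3}$. The work closest in spirit is [8], which reuses exploitation data under feature diversity and obtains $\frac12\vee\frac3{2k+1}$. It assumes a strongly increasing virtual valuation, two-sided bounds on the density of the index, and a regularity condition on conditional means. Those results concern a different demand model. We use only an upper bound on concentration, and our lower bound shows that the exponent of [8] is unattainable in our setting for $2<k<3$.

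**Bandits with contextual information.** Margin conditions [14] and covariate diversity [4] are known to reduce regret. Here both effects follow from the single parameter $\Lambda$. Our algorithm and proofs borrow several devices from bandits and non-parametric statistics, which we credit where they appear.

Table 1: Exponent of $T$ in the regret, for $k\ge2$ and all other parameters fixed

| Paper | Demand model | Exponent | Revenue shape | Contexts |
|---|---|---|---|---|
| [21] | $f(p)$ | $\frac{k+1}{2k+1}$ | any | none |
| [13] | $1-F(p-\theta^\top x)$ | $\frac{k+1}{2k+1}$ | any | any |
| [11] | $1-F(p-\theta^\top x)$ | $\frac{2k-1}{4k-3}$ | strongly unimodal | any |
| [8] | $1-F(p-\theta^\top x)$ | $\frac12\vee\frac3{2k+1}$ | strongly regular | two-sided density bounds |
| [6, 12] | $f(p)+a^\top x$ | $\frac{k+1}{2k+1}$ | any | i.i.d. |
| This work | $f(p)+a^\top x$ | $\frac12\vee\frac{k+1}{3k-1}$ | any | bounded $\Lambda$; see (1) for any $\Lambda$ |

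## 2 Dynamic Pricing with Dispersed Linear Contextual Effect

We use the smoothness class of [6]. Let $m=\lceil k\rceil-1$ and $L=\overline p-\underline p$.

**Assumption 1** *For some $k>1$ and $0<\delta\le C_0$, the function $f$ has $m$ derivatives, $|f^{(j)}|\le C_0$ for $0\le j\le m$, and $|f^{(m)}(p)-f^{(m)}(p')|\le\delta|p-p'|^{k-m}$ on $[\underline p,\overline p]$.*

Algorithm 1 rests on three ideas: (i) estimating revenue differences at all scales; (ii) randomizing between the two plausible prices that are hardest to compare; and (iii) learning $a$ only from comparisons whose bias is small.

**Estimating revenue differences.** Prices are restricted to the grid $G=\{\underline p+iL/\lceil\sqrt T\rceil:0\le i\le\lceil\sqrt T\rceil\}$. A *grid interval* is a closed interval, possibly a single point, with endpoints in $G$.

Let $\mathcal P$ consist of the functions $e:G\to[-C_0,C_0]$ with the following property. For each grid interval $I$ with left endpoint $l$, there is a polynomial
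$$q(p)=e(l)+\sum_{j=1}^m q_j(p-l)^j/j!,\qquad |q_j|\le C_0,$$
such that $e-q$ is $\delta|I|^{k-1}$-Lipschitz on $I\cap G$. The set $\mathcal P$ is a symmetric polytope. By Taylor's theorem, it contains the restriction of $f$ to $G$.

Let $n_t(I)=\#\{s<t:p_s\in I\}$. Using multiresolution constraints as in [9], define
$$\mathcal N_t=\Big\{e\in\mathcal P:\ \Big|\sum_{s<t,\,p_s\in I}e(p_s)\Big|\le\beta\sqrt{n_t(I)}\ \text{ for all grid intervals }I\Big\},$$
$$\omega_t(p,p')=\max_{e\in\mathcal N_t}\ \big(pe(p)-p'e(p')\big).$$
By linear programming duality, there are multipliers $\lambda_I$, zero when $n_t(I)=0$, such that the weights $\alpha_s=\sum_{I\ni p_s}\lambda_I$ satisfy
$$\max_{e\in\mathcal P}\Big(pe(p)-p'e(p')-\sum_{s<t}\alpha_se(p_s)\Big)+\beta\sum_I|\lambda_I|\sqrt{n_t(I)}=\omega_t(p,p').\tag{3}$$
This is the optimal-recovery construction of a linear estimator [10]. Set
$$y_t(p,p')=\sum_{s<t}\alpha_sD_s,\qquad v_t(p,p')=(p-p')x_t-\sum_{s<t}\alpha_sx_s .$$
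With high probability, $y_t+a^\top v_t$ is within $\omega_t$ of the revenue difference
$$\Delta_t(p,p')=h(p)-h(p')+(p-p')u_t .$$

**Randomizing between two prices.** Among the prices that may still be optimal, we take the pair with the widest confidence interval, as in dueling bandits [19]. A fair coin selects the posted price. This yields an unbiased observation of the pair's revenue difference, as in [15]; see also [16, 17].

**Selective regression for $a$.** Good prices are close to functions of the context, so errors in $f$ and in $a$ can mask each other. Because the estimator above is linear, all of this confounding is carried by the observable vector $v_t$. We regress the unbiased observations on $v_t$, but keep a sample only if its bias bound $\omega_t$ is at most its elliptical norm. The total squared bias of the retained samples is then $\widetilde O(d)$.

A pilot regression at the two extreme prices, triggered by uncertainty as in [20], supplies a baseline that keeps the variance of these observations independent of $d$. Its features are $\phi_t(p)=(\mathbb 1\{p=\underline p\},\mathbb 1\{p=\overline p\},x_t)$, and its true parameter is $\vartheta=(f(\underline p),f(\overline p),a)$.

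The tuning constants are
$$\beta=1+\sigma\sqrt{2\log(18T^3)},\qquad \bar\omega=1\vee2\overline pC_0,\qquad \sigma_1=2\overline p(1+2C_0+\sigma),$$
$$\iota=(d+2)\log\big(1+T(\overline p+\bar\omega\sqrt T)^2\big),\qquad \gamma=(\sigma+\sigma_1+\bar\omega)\sqrt{2\iota}+2C_0+\bar a .$$
Note that $\sqrt d\le\gamma=\widetilde O(\sqrt d)$.

---

**Algorithm 1:** Pairwise Dynamic Pricing

**Input:** $T,d,k,\delta,C_0,\bar a,\sigma,[\underline p,\overline p]$.

**Initialization:** Start two empty ridge regressions with unit regularization. At the start of period $t$, the pilot regression has regularized Gram matrix $B_t$ and estimate $\hat\vartheta_t$. The main regression has $A_t$ and $\hat a_t$.

**Main Steps:** For $t=1,\dots,T$:

1. Observe $x_t$. Let $\tilde p_t$ maximize $p\big(\hat\vartheta_t^\top\phi_t(p)+\gamma\|\phi_t(p)\|_{B_t^{-1}}\big)$ over $\{\underline p,\overline p\}$.
2. If $\gamma\|\phi_t(\tilde p_t)\|_{B_t^{-1}}>1$, this is a *pilot period*: post $\tilde p_t$, add $(\phi_t(\tilde p_t),D_t)$ to the pilot regression, and end the period. Otherwise set $b_t=\hat\vartheta_t^\top\phi_t(\tilde p_t)$.
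3. For all pairs in $G\times G$, compute $\hat\Delta_t=y_t+\hat a_t^\top v_t$ and $W_t=\omega_t+\gamma\|v_t\|_{A_t^{-1}}$.
4. Let $P_t=\{p\in G:\hat\Delta_t(p',p)\le W_t(p',p)\text{ for all }p'\in G\}$. If this set is empty, use $P_t=G$.
5. Let $(p_t^+,p_t^-)$ maximize $W_t$ on $P_t\times P_t$. Draw a uniform sign $\xi_t$, post $p_t=p_t^{\xi_t}$, and observe $D_t$. From here on, $\omega_t,y_t,v_t,W_t,\Delta_t$ without arguments refer to this pair.
6. Put $Y_t=2\xi_tp_t(D_t-b_t)+(p_t^+-p_t^-)b_t$. If $\omega_t\le\|v_t\|_{A_t^{-1}}$, this is a *parametric period*: add $(v_t,Y_t-y_t)$ to the main regression. Otherwise it is a *non-parametric period*.

---

Ties are broken by fixed rules. Each period requires $O(T)$ linear programs of size polynomial in $T$. The upper bound is proved in Appendix A.

**Theorem 1** *Under Assumption 1 and $\|a\|_2\le\bar a$, on every instance with concentration at most $\Lambda$, Algorithm 1 has regret*
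$$\widetilde O\big(d\,(\sqrt T\vee\Psi)\big).$$

For intuition about the new exponent, suppose $f$ is resolved on $N$ price segments. This costs about $N^{k+1}/\delta$. It leaves an error $\delta N^{-k}$ in the level of revenue and an error $\eta=\delta N^{1-k}$ in its slope. Paying the level error in every period gives $\Psi_0$. However, a slope error acts like a shift of $u_t$ by at most $\eta$, and the optimal price is monotone and bounded in $u_t$. The average loss is therefore only about $\Lambda\eta^2$. Balancing $N^{k+1}/\delta$ against $\Lambda T\eta^2$ gives $\Psi_1$.

The main obstacle to a proof is that posted prices may form tight clusters. Accurate levels on a cluster do not imply accurate slopes. Lemma 6 addresses this by showing that, at every scale, either a cluster contains few periods or its spread reveals the slope.

For smooth demand, Theorem 1 also removes the need to know $k$ and $\delta$, an issue raised in [6]. If Assumption 1 holds with some $k\ge3$, then it holds with $k=3$ and $\delta=C_0$. That one tuning gives regret $\widetilde O(d\sqrt{\Lambda T})$ for all $k\ge3$.

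The matching lower bound is proved in Appendix B.

**Theorem 2** *Fix $k>1$ and $\sigma,\bar a,C_0>0$. There are constants $\Lambda_0\ge1$ and $c_0>0$ such that the following holds for all $T$, all $0<\delta\le C_0$ and all $\Lambda\ge\Lambda_0$. For every policy $\pi$, some instance satisfying Assumption 1 and $\|a\|_2\le\bar a$, with i.i.d. contexts, Gaussian noise and concentration at most $\Lambda$, has*
$$R^\pi(T)\ge c_0\,(\sqrt T\vee\Psi).$$

Together, the theorems locate the point at which contexts begin to help. When $\Psi_0\ge\sqrt T$, the threshold is
$$\Lambda^*=(T^{k-2}\delta^{-5})^{1/(2k+1)}.$$
For $\Lambda\ge\Lambda^*\vee\Lambda_0$, the rate of [6] remains optimal. For $\Lambda<\Lambda^*$, we have $\Psi<\Psi_0$.

All terms in (1) are needed. For example, let $k=4$, $\delta=1$ and $\Lambda=T^\lambda$. As $\lambda$ increases, the optimal rate passes through $\sqrt T$, $\Psi_3$, $\Psi_2$ and $\Psi_0$, with transitions at $\lambda=\frac1{14},\frac2{13},\frac29$.

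## 3 Conclusion

The optimal regret of DPLCE depends on the concentration of the contextual effect as well as on the smoothness of the price effect. We have determined this dependence for all $k>1$, using one algorithm that adapts to the concentration. We have not optimized the logarithmic factors or the factor $d$, and our lower bound does not involve $d$. The results do not concern the linear-price model DPLPE of [6].

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[3] G.-Y. Ban, N. B. Keskin. Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. *Management Science*, 2021.

[4] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

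[5] J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

[6] J. Bu, D. Simchi-Levi, C. Wang. Context-based dynamic pricing with partially linear demand model. NeurIPS, 2022.

[7] J. Bu, D. Simchi-Levi, C. Wang. Context-based dynamic pricing with separable demand models. *Management Science*, 2025.

[8] J. Chai, Y. Duan, J. Fan, K. Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.

[9] P. L. Davies, A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 2001.

[10] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

[11] Y. Fan, Y. Han, J. Lv, X. Xu, Z. Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.

[12] X. Gong, J. Zhang. Parameter-adaptive dynamic pricing. arXiv:2503.00929, 2025.

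[13] X. Gong, Z. Zhang, Z. Miao, J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

[14] Y. Hu, N. Kallus, X. Mao. Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. arXiv:1909.02553, 2019.

[15] J. Kirschner, A. Krause. Bias-robust Bayesian optimization via dueling bandits. ICML, 2021.

[16] A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.

[17] M. Nambiar, D. Simchi-Levi, H. Wang. Dynamic learning and pricing with model misspecification. *Management Science*, 2019.

[18] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[19] A. Saha. Optimal algorithms for stochastic contextual preference bandits. NeurIPS, 2021.

[20] M. Tullii, S. Gaucher, N. Merlis, V. Perchet. Improved algorithms for contextual dynamic pricing. arXiv:2406.11316, 2024.

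[21] Y. Wang, B. Chen, D. Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 2021.

[22] Z. Ye, H. Jiang. Smoothness-adaptive dynamic pricing with nonparametric demand learning. arXiv:2310.07558, 2023.

## Appendix A. Proof of Theorem 1

We write $X\lesssim Y$ for $X=\widetilde O(Y)$. We use two results from [1, Theorem 1 and Lemma 11]. Let the vectors $v_s$ be predictable, let $A_t=I+\sum_{s<t}v_sv_s^\top$, and let $\zeta_s$ be conditionally centered and sub-Gaussian with variance proxy $\varsigma^2$. With probability at least $1-1/T$, for all $t$,
$$\Big\|\sum_{s<t}v_s\zeta_s\Big\|_{A_t^{-1}}^2\le\varsigma^2(\log\det A_t+2\log T).\tag{4}$$
Deterministically,
$$\sum_{s<t}\min\{1,\|v_s\|_{A_s^{-1}}^2\}\le2\log\det A_t.\tag{5}$$

The following lemma is proved in Appendix A.1.

**Lemma 1** *We always have $\log\det A_t\le\iota$ and $\log\det B_t\le\iota$. On an event $\mathcal A$ of probability at least $1-4/T$:*

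*(i) $\|\hat\vartheta_t-\vartheta\|_{B_t}\le\gamma$ for all $t$;*

*(ii) $|\hat\Delta_t-\Delta_t|\le W_t$ on $G\times G$ in every non-pilot period;*

*(iii) every interval $U$ satisfies $\#\{t:u_t\in U\}\lesssim\Lambda T(|U|+T^{-1/2})$.*

Revenue is $O(\gamma)$-Lipschitz in price. Hence every gap is $O(\gamma)$, and the complement of $\mathcal A$ contributes $O(\gamma)$ to the regret. We now bound the gaps on $\mathcal A$.

**Pilot periods.** Since $|h|\le\overline pC_0$ and $u_tp$ is linear in $p$, the better endpoint has gap at most $2\overline pC_0$. By (i) and the choice of $\tilde p_t$, the posted price loses at most a further $2\overline p\gamma\|\phi_t(\tilde p_t)\|_{B_t^{-1}}$. As $\gamma\|\phi_t(\tilde p_t)\|_{B_t^{-1}}>1$, its gap is $O(\gamma)\min\{1,\|\phi_t(\tilde p_t)\|_{B_t^{-1}}\}$. By (5) and Cauchy–Schwarz, pilot periods contribute $O(\gamma\sqrt{T\iota})=\widetilde O(d\sqrt T)$.

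**Parametric periods.** In any non-pilot period, (ii) shows that the best grid price $p^\circ$ lies in $P_t$. For every $p\in P_t$,
$$\Delta_t(p^\circ,p)\le\hat\Delta_t(p^\circ,p)+W_t(p^\circ,p)\le2W_t(p^\circ,p)\le2W_t .$$
Therefore
$$\mathrm{gap}(u_t,p_t^\pm)\le2W_t+O(\gamma T^{-1/2}).\tag{6}$$
In a parametric period, $W_t\le2\gamma\|v_t\|_{A_t^{-1}}$. By (5), these periods also contribute $\widetilde O(d\sqrt T)$.

**Non-parametric periods.** Here $W_t\le2\gamma\omega_t$, so (6) gives
$$\mathrm{gap}(u_t,p_t^\pm)=O\big(\gamma(\omega_t+T^{-1/2})\big).\tag{7}$$
Before the coin is drawn, fix $e_t\in\mathcal N_t$ attaining $\omega_t$, and put $E_t(p)=pe_t(p)$. Thus $E_t(p_t^+)-E_t(p_t^-)=\omega_t$.

Call a non-parametric period *useful* if $|E_t(p_t)|\ge\omega_t/2$. At least one of the two prices has this property. Hence, without conditioning on $\mathcal A$,
$$\mathbb E\sum_{t\text{ non-parametric}}\omega_t\le2\,\mathbb E\sum_{t\text{ useful}}\omega_t .\tag{8}$$
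The central estimate, proved in Appendix A.2, is the following.

**Lemma 2** *On $\mathcal A$, $\ \sum_{t\text{ useful}}\omega_t\lesssim\sqrt T+\gamma\Psi$.*

Off $\mathcal A$, the same sum is at most $\bar\omega T$. By (7), (8) and Lemma 2, non-parametric periods contribute $\widetilde O(\gamma\sqrt T+\gamma^2\Psi)$. Since $\gamma^2=\widetilde O(d)$, Theorem 1 follows. ∎

### A.1. Proof of Lemma 1

Both terms on the left of (3) are nonnegative, and $\omega_t(p,p')\le\bar\omega$. Therefore
$$\sum_s|\alpha_s|\le\sum_I|\lambda_I|n_t(I)\le\bar\omega\sqrt T,\qquad \|v_t\|_2\le\sqrt d\,(\overline p+\bar\omega\sqrt T).$$
Also $\|\phi_t\|_2^2\le d+1$. The determinant bounds follow by applying the AM–GM inequality to the eigenvalues. Note that $2\log T\le\iota$.

**Part (i).** The pilot model is exactly linear. By (4), with probability at least $1-1/T$,
$$\|\hat\vartheta_t-\vartheta\|_{B_t}\le\sigma\sqrt{2\iota}+\|\vartheta\|_2\le\gamma\quad\text{for all }t.$$
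In a non-pilot period, this implies
$$|f(p)+u_t-b_t|\le1+2C_0\quad\text{for all }p.\tag{9}$$

**Part (ii).** Fix a grid interval $I$ and $1\le n\le T$. Apply the maximal inequality to the exponential supermartingale of $\sum_s\varepsilon_s\mathbb 1\{p_s\in I\}$. It shows that, with probability at least $1-2e^{-\beta^2/(2\sigma^2)}$, this sum has absolute value at most $\beta\sqrt n$ whenever $I$ has been visited exactly $n$ times. There are at most $9T$ grid intervals. So with probability at least $1-1/T$,
$$\Big|\sum_{s<t,\,p_s\in I}\varepsilon_s\Big|\le\beta\sqrt{n_t(I)}\quad\text{for all }t\text{ and }I.$$
For any pair $(p,p')$,
$$\Delta_t-y_t-a^\top v_t=\Big(pf(p)-p'f(p')-\sum_s\alpha_sf(p_s)\Big)-\sum_I\lambda_I\sum_{s<t,\,p_s\in I}\varepsilon_s .$$
Since $\pm f\in\mathcal P$, equation (3) yields
$$|\Delta_t-y_t-a^\top v_t|\le\omega_t\quad\text{on }G\times G.\tag{10}$$

Next let $g_t^\pm=p_t^\pm(f(p_t^\pm)+u_t-b_t)$. Checking both signs of $\xi_t$ gives
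$$Y_t=\Delta_t+\zeta_t,\qquad \zeta_t=\xi_t(g_t^++g_t^-)+2\xi_tp_t\varepsilon_t .$$
The vector $v_t$, the type of the period, and whether (9) holds are all determined before the coin is drawn. When (9) holds, $\zeta_t$ is conditionally centered and sub-Gaussian with variance proxy $\sigma_1^2$. Apply (4) to $\zeta_t$ multiplied by the indicator of (9). This costs a further probability $1/T$, and on the event in (i) all the indicators equal one.

The main regression has responses $a^\top v_s+\zeta_s+\varrho_s$, where $\varrho_s=\Delta_s-y_s-a^\top v_s$. By (10) and the rule in Step 6,
$$|\varrho_s|\le\omega_s\le\bar\omega\min\{1,\|v_s\|_{A_s^{-1}}\}.$$
Summing over parametric periods and using (5),
$$\Big\|\sum_{s<t}v_s\varrho_s\Big\|_{A_t^{-1}}\le\Big(\sum_{s<t}\varrho_s^2\Big)^{1/2}\le\bar\omega\sqrt{2\iota}.$$
Consequently $\|\hat a_t-a\|_{A_t}\le\bar a+(\sigma_1+\bar\omega)\sqrt{2\iota}\le\gamma$. Together with (10), this proves (ii).

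**Part (iii).** Cover $[-\bar a\sqrt d,\bar a\sqrt d]$ by $J=O(\sqrt{dT})$ consecutive intervals of length $T^{-1/2}$. The number $Z$ of visits to any one of them satisfies $\mathbb Ee^Z\le e^{2\Lambda\sqrt T}$, by iterated conditioning. So with probability at least $1-1/T$, all these counts are at most $2\Lambda\sqrt T+\log(JT)$. Any interval $U$ meets $O(1+|U|\sqrt T)$ of the covering intervals, which gives (iii). ∎

### A.2. Proof of Lemma 2

The argument is deterministic on $\mathcal A$. Periods with $\omega_t<T^{-1/2}$ contribute at most $\sqrt T$. Divide the other useful periods into $O(\log^2T)$ dyadic classes
$$\mathcal U=\{t\text{ useful}:\ r\le\omega_t<2r,\ \ \ell\le|p_t^+-p_t^-|<2\ell\},$$
where $T^{-1/2}\le r\le\bar\omega$ and $L/\lceil\sqrt T\rceil\le\ell\le L$. Fix one class, and set
$$\eta=r/\ell,\qquad S=\gamma\Lambda T,\qquad X=r|\mathcal U|.$$
It suffices to prove $X\lesssim\sqrt T+\gamma\Psi$. We begin by bounding how often two separated prices can both be nearly optimal.

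**Lemma 3** *For every price interval $J$, $\ \#\{t\in\mathcal U:p_t\in J\}\lesssim(1+|J|/\ell)\,S\eta$.*

*Proof.* By (7), both prices of each $t\in\mathcal U$ have gap at most $W=C\gamma r$, for a constant $C$. Denote the lower price by $l_t$ and the higher by $l_t'$.

Suppose $s,t\in\mathcal U$ and $u_t-u_s\ge4W/\ell$. Adding the inequalities
$$h(l_s')+u_sl_s'\ge h(l_t)+u_sl_t-W,\qquad h(l_t)+u_tl_t\ge h(l_s')+u_tl_s'-W$$
gives $(u_t-u_s)(l_s'-l_t)\le2W$. Hence $l_t\ge l_s'-\ell/2\ge l_s+\ell/2$.

When $p_t\in J$, the price $l_t$ is within $2\ell$ of $J$. So a maximal $4W/\ell$-separated subset of the corresponding values $u_t$ has $O(1+|J|/\ell)$ elements. All these values are therefore covered by that many intervals of length $8W/\ell=O(\gamma\eta)$. Since $\eta\ge T^{-1/2}/L$, Lemma 1(iii) finishes the proof. ∎

The next bounds use two consequences of $e_t\in\mathcal N_t$.

**(P1)** For each price interval $I$, there is a polynomial $Q_t$ of degree at most $m+1$, with coefficients bounded by a constant, such that on $I\cap G$ the function $E_t-Q_t$ is bounded by $\overline p\delta|I|^k$ and is $2\overline p\delta|I|^{k-1}$-Lipschitz.

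To see this, take the polynomial $q$ for the largest grid interval in $I$ and let $Q_t(p)=pq(p)$. The bounds follow because $e_t-q$ vanishes at the left endpoint and $|I|\le\overline p$.

**(P2)** Let $\tau>0$. If $E_t>\tau$ at all grid points of an interval $H$, or $E_t<-\tau$ at all of them, then at most $(\overline p\beta/\tau)^2$ periods $s<t$ have $p_s\in H$.

Indeed, if there are $n$ such periods, the constraint in $\mathcal N_t$ gives $n\tau/\overline p\le\beta\sqrt n$.

We also need a counting lemma. Its proof combines the eluder argument of [18] with the determinant argument for barycentric spanners [2]. Put $c=1/(2m+4)$.

**Lemma 4** *Let $\rho>0$ and $z_1,\dots,z_n\in[\underline p,\overline p]$. Let $Q_1,\dots,Q_n$ be polynomials of degree at most $m+1$ with coefficients bounded by $B$. Suppose that for every $i$, $|Q_i(z_i)|\ge\rho$, and $|Q_i(z_j)|>c\rho$ for at most $K$ indices $j<i$. Then $n=O((K+1)\log(2+B/\rho))$.*

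*Proof.* Color the indices greedily with at most $K+1$ colors, so that $|Q_i(z_j)|\le c\rho$ whenever $j<i$ have the same color. Consider one color and renumber its indices.

Let $\nu(z)=(1,z,\dots,z^{m+1})$. Let $\mathcal Z_i$ consist of $\nu(z_1),\dots,\nu(z_i)$ and the coordinate vectors multiplied by $c\rho/B$. Let $V_i$ be the largest absolute determinant of $m+2$ vectors from $\mathcal Z_i$.

The coefficient vector of $Q_i$ defines a linear functional. Its absolute value is at most $c\rho$ on $\mathcal Z_{i-1}$ and at least $\rho$ at $\nu(z_i)$. Expand $\nu(z_i)$ in a basis attaining $V_{i-1}$. The absolute values of its coordinates sum to at least $1/c=2(m+2)$, so one of them is at least $2$. Exchanging that basis vector for $\nu(z_i)$ shows $V_i\ge2V_{i-1}$.

Finally, $V_0=(c\rho/B)^{m+2}$, and Hadamard's inequality gives $V_i\le(O(1)\vee c\rho/B)^{m+2}$. Each color thus has $O(\log(2+B/\rho))$ indices. ∎

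We apply Lemma 4 first to levels and then to slopes.

**Lemma 5** *For every price interval $J$, $\ \#\{t\in\mathcal U:p_t\in J\}\lesssim\big(1+|J|(\delta/r)^{1/k}\big)r^{-2}$.*

*Proof.* Split $J$ into $O(1+|J|(\delta/r)^{1/k})$ intervals $I$ with $\overline p\delta|I|^k\le cr/8$. Fix one, and consider the periods $t\in\mathcal U$ with $p_t\in I$. Usefulness and (P1) give $|Q_t(p_t)|\ge r/4$.

The set $\{p\in I:|Q_t(p)|>cr/4\}$ has $O(1)$ components. On the grid points of each component, $E_t$ has constant sign and absolute value above $cr/8$. By (P2), this set contains the prices of $O(\beta^2/r^2)$ earlier periods. Lemma 4 with $\rho=r/4$ now bounds the number of periods under consideration by $\widetilde O(r^{-2})$. ∎

For $\mathcal V\subseteq\mathcal U$, let $n_0(\mathcal V)$ be the largest number of periods of $\mathcal V$ whose posted prices lie in one interval of length $\ell$. Put $N_\eta=1+(\delta/\eta)^{1/(k-1)}$.

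**Lemma 6** *If $\delta\ell^k<r$, then $n_0(\mathcal V)\lesssim r^{-2}$ and $\ r|\mathcal V|\lesssim N_\eta\sqrt{n_0(\mathcal V)}$.*

*Proof.* The first claim follows from Lemma 5. For the second, assume $\mathcal V\ne\emptyset$ and write $n_0=n_0(\mathcal V)\ge1$.

Define $w$ by $2\overline p\delta(5w)^{k-1}=c\eta/8$. Split the price range into $O(N_\eta)$ cells of length at most $w$. We show that each cell contains the prices of
$$\widetilde O\big(n_0+(n_0/r)^{2/3}\big)\tag{11}$$
periods of $\mathcal V$. This is immediate if $w<\ell$, so suppose $w\ge\ell$.

Fix a cell, and consider only the periods of $\mathcal V$ with posted price in it. Enlarge the cell by $2w$ on each side, within the price range, to obtain an interval $I$. It contains both $p_t^+$ and $p_t^-$. By (P1), $E_t-Q_t$ is $c\eta/8$-Lipschitz on $I\cap G$.

The chord of $E_t$ between $p_t^-$ and $p_t^+$ has absolute slope at least $\eta/2$. By the mean value theorem, there is a point $z_t$ between these prices such that
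$$|Q_t'(z_t)|\ge\eta/4,\qquad |z_t-p_t|\le2\ell .$$

Fix $t$, and let $H$ be one of the $O(1)$ components of $\{z\in I:|Q_t'(z)|>c\eta/4\}$. We count the earlier periods $s$ with $z_s\in H$.

If $p_s\notin H$, then $p_s$ is within $2\ell$ of an endpoint of $H$. There are at most $4n_0$ such periods.

For the others, note that $E_t$ is monotone on $H\cap G$, and all its chords there have absolute slope at least $c\eta/8$. For any $\tau>0$, the set $H\cap G$ therefore splits into three consecutive parts, according to whether $E_t<-\tau$, $|E_t|\le\tau$ or $E_t>\tau$. The two outer parts are controlled by (P2). The middle part has diameter at most $16\tau/(c\eta)$. Since $\eta\ell=r$, the total count for $H$ is at most
$$4n_0+2\Big(\frac{\overline p\beta}{\tau}\Big)^2+n_0\Big(1+\frac{16\tau}{cr}\Big).$$
With $\tau=(r/n_0)^{1/3}$, this is $\widetilde O(n_0+(n_0/r)^{2/3})$. Lemma 4, applied to the polynomials $Q_t'$ and points $z_t$ with $\rho=\eta/4$, proves (11).

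Summing over cells and using $r\sqrt{n_0}\lesssim1$,
$$r|\mathcal V|\lesssim N_\eta\sqrt{n_0}\,\big(r\sqrt{n_0}+(r\sqrt{n_0})^{1/3}\big)\lesssim N_\eta\sqrt{n_0}.\qquad∎$$

**Combining the bounds.** The inequality $|\mathcal U|\le T$, together with Lemmas 5 and 3 on the whole price range, gives
$$X\le Tr,\qquad X\lesssim\frac{1+(\delta/r)^{1/k}}r,\qquad X\lesssim S\eta^2.\tag{12}$$
The first two bounds imply
$$X\lesssim\min\{Tr,r^{-1}\}+\min\{Tr,\delta^{1/k}r^{-1-1/k}\}\le\sqrt T+\Psi_0.\tag{13}$$
We claim that either $X\lesssim\sqrt T$, or there is an $N>0$ for which
$$X\lesssim X_1:=\sqrt{NT},\qquad X\lesssim X_2:=\sqrt{S\delta N^{3-k}},\qquad X\lesssim X_3:=S\delta^2N^{2-2k},$$
and, if $k>3$, also $X\lesssim X_4:=NS^{2/5}$.

*Case 1: $\delta\ell^k\ge r$.* Take $N=(\delta/r)^{1/k}\ge1/\ell\ge1/L$. Then $\eta\le rN$, so (12) bounds $X$ by each of $Tr$, $N/r$ and $Sr^2N^2=X_3$. The geometric mean of the first two is $X_1$, and that of the last two is $X_2$.

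If $k>3$, then $rN^2=\delta N^{2-k}=O(1)$, and so $X_3\lesssim NSr^{3/2}$. Therefore
$$X\lesssim(N/r)^{3/5}(NSr^{3/2})^{2/5}=X_4 .$$

*Case 2: $\delta\ell^k<r$.* Lemma 3 gives $n_0(\mathcal U)\lesssim S\eta$. Hence Lemma 6 gives
$$X\lesssim N_\eta\min\{r^{-1},\sqrt{S\eta}\}.$$
If $\eta\ge\delta$, then $N_\eta\le2$, and $X\le Tr$ yields $X\lesssim\sqrt T$. Otherwise take $N=(\delta/\eta)^{1/(k-1)}$, so that $N_\eta\le2N$ and $\eta=\delta N^{1-k}$. The last display and (12) give the bounds $X_1$, $X_2$ and $X_3$.

It remains to obtain $X_4$ when $k>3$. Let $\mathcal V$ consist of the periods of $\mathcal U$ whose posted price is at distance at least $\sqrt r$ from both endpoints. Since $\sqrt r(\delta/r)^{1/k}=O(1)$, Lemma 5 gives $|\mathcal U\setminus\mathcal V|\lesssim r^{-2}$. If $|\mathcal V|<|\mathcal U|/2$, it follows that $X\lesssim\min\{Tr,r^{-1}\}\le\sqrt T$. So assume $|\mathcal V|\ge|\mathcal U|/2$.

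We show that $n_0(\mathcal V)\lesssim S\sqrt r$. If $\ell\ge\sqrt r$, this follows from $\eta\le\sqrt r$. If $\ell<\sqrt r$, compare $p_t$ with the feasible prices $p_t\pm\sqrt r$. Because $h''$ is bounded, (7) implies
$$|h'(p_t)+u_t|=O(\gamma\sqrt r).$$
On an interval of length $\ell$, the function $h'$ varies by $O(\sqrt r)$. The corresponding values $u_t$ thus lie in one interval of length $O(\gamma\sqrt r)$, and Lemma 1(iii) gives the bound.

It follows that $n_0(\mathcal V)\lesssim(r^{-2})^{1/5}(S\sqrt r)^{4/5}=S^{4/5}$. Lemma 6 gives $X\lesssim X_4$, which proves the claim.

Finally, weighted geometric means eliminate $N$. For $1<k\le3$,
$$\big(X_2^{4k-4}X_3^{3-k}\big)^{\frac1{3k-1}}=(\delta^4S^{k+1})^{\frac1{3k-1}}.$$
For $k>3$,
$$\big(X_1^{k-3}X_2\big)^{\frac1{k-2}}=(\delta S/T)^{\frac1{2k-4}}\sqrt T,\qquad \big(X_4^{k-3}X_2^2\big)^{\frac1{k-1}}=\delta^{\frac1{k-1}}S^{\frac{2k-1}{5k-5}}.$$
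These are $\Psi_1,\Psi_2,\Psi_3$ with $\Lambda$ replaced by $\gamma\Lambda$. In each, the exponent of $\Lambda$ is at most one. Together with (13), this gives $X\lesssim\sqrt T+\gamma\Psi$ and proves Lemma 2. ∎

## Appendix B. Proof of Theorem 2

Fix a policy, and let $R^*$ be the supremum of its regret over the instances in the theorem. The noise is $N(0,\sigma^2)$ throughout. The next two lemmas hold for $\Lambda\ge\Lambda_0$. They are proved in Appendices B.1 and B.2.

**Lemma 7** *$R^*=\Omega(\sqrt T)$.*

**Lemma 8** *Let $M,K\ge1$ and $r,\ell>0$ be real numbers with $\ell\le1/M$ and $r\le\ell^2$. Suppose that either*

*(a) $r\le\delta(\ell/K)^k$, or*

*(b) $K=1$ and $r/\ell\le\delta M^{1-k}$.*

*Then*
$$R^*=\Omega\Big(Mr\min\Big\{\frac K{r^2},\ \frac TM,\ \frac{\Lambda Tr}{\ell}\Big\}\Big).\tag{14}$$

Replacing $\delta$ by $\delta\wedge1$ changes $\Psi$ by at most a constant factor, so assume $\delta\le1$. By Lemma 7, we may also assume $\Psi\ge\sqrt T$. Set
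$$N_0=(\delta^2T)^{1/(2k+1)},\qquad r_0=\delta N_0^{-k}=\sqrt{N_0/T}.$$
Then $\Psi_0=Tr_0=\sqrt{N_0T}$. In particular, $N_0\ge1$ and $r_0\le1$. Also $\Lambda^*=N_0^{k-2}/\delta=1/(r_0N_0^2)$.

**Case 1: $\Lambda\ge\Lambda^*$.** Use (a) with
$$r=r_0,\qquad M=\min\{N_0,r_0^{-1/2}\},\qquad K=N_0/M,\qquad \ell=1/M .$$
The hypotheses of Lemma 8 hold. Moreover, $K/r^2=T/M$ and $\Lambda rM^2\ge1$. The minimum in (14) is therefore $T/M$, and $R^*=\Omega(\Psi_0)$.

**Case 2: $\Lambda<\Lambda^*$ and $k\le3$.** Use (a) with
$$K=1,\qquad M=(\delta^3\Lambda T)^{1/(3k-1)},\qquad \ell=1/M,\qquad r=\delta M^{-k}.$$
The case condition says that $M<N_0$. Hence $r^{-2}=\Lambda Tr/\ell\le T/M$. This gives $rM^2\le1/\Lambda\le1$, that is, $r\le\ell^2$. It also gives $\sqrt T\le\Psi_1=M/r\le\sqrt{MT}$, so $M\ge1$. Lemma 8 yields $R^*=\Omega(\Psi_1)$.

**Case 3: $\Lambda<\Lambda^*$ and $k>3$.** Let $N_2=(\delta\Lambda)^{1/(k-2)}$ and $N_3=(\delta(\Lambda T)^{1/5})^{1/(k-1)}$. Use (b) with
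$$M=N_2\vee N_3,\qquad \eta=\delta M^{1-k},\qquad r=(\Lambda T\eta)^{-1/2},\qquad \ell=r/\eta .$$
Since $M\ge N_2$, we have $r^{-2}=\Lambda Tr/\ell\le T/M$. Since $M\ge N_3$, we have $\Lambda T\eta^5\le1$, which is $r\le\ell^2$. Next,
$$M/r=\sqrt{\Lambda T\delta M^{3-k}}=\min\{\Psi_2,\Psi_3\},$$
and $M\ge1$ follows as in Case 2.

It remains to check $\ell\le1/M$. If $M=N_3$, then $\ell=\eta=\delta M^{1-k}\le1/M$. If $M=N_2$, then $M<N_0$ by the case condition, so
$$r=\sqrt{M/T}\le r_0\le\delta M^{-k}=\eta/M .$$
Lemma 8 gives $R^*=\Omega(\min\{\Psi_2,\Psi_3\})$. Together, the three cases prove Theorem 2. ∎

### B.1. Proof of Lemma 7

Both constructions use contexts $x=(u/\bar a,0,\dots,0)$ with $u\in[0,\bar a]$. The base instance has $a=(\bar a,0,\dots,0)$ and $f_0(p)=\kappa(2\underline p-p)$. Its revenue is
$$p(f_0(p)+u)=-\kappa(p-\varphi(u))^2+\kappa\varphi(u)^2,\qquad \varphi(u)=\underline p+\frac u{2\kappa}.\tag{15}$$
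Since $m\ge1$, adding an affine function does not affect the Hölder condition in Assumption 1.

For Lemma 7, we adapt the uninformative-price argument of [5]; see also [3]. Take $\kappa$ to be a small constant, and let $u$ be uniform on $[\kappa L/2,3\kappa L/2]$. Then $\varphi(u)$ lies in the middle half of the price range.

A second instance adds $\epsilon(p-\varphi(u))$ to demand, where $\epsilon=c_1T^{-1/4}$. This term is affine in $p$ and $x$, and it multiplies $a$ by $1-\epsilon/(2\kappa)$. For small $c_1$, both instances are admissible provided $\Lambda_0\ge2/(\kappa L)$.

The second instance has optimal price $\varphi(u)(1+\epsilon/(2\kappa-2\epsilon))$. This price is feasible and exceeds $\varphi(u)$ by at least $\underline p\epsilon/(2\kappa)$. In either instance, the gap is at least $\kappa/2$ times the squared distance to the optimal price. So at every context and price, the two gaps sum to $\Omega(\epsilon^2)$.

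Let $R$ be the regret in the base instance. The KL divergence from the base trajectory law to the second one is $\epsilon^2R/(2\sigma^2\kappa)$. If $R>\sqrt T$, we are done. Otherwise, for small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. The two regrets then sum to $\Omega(T\epsilon^2)=\Omega(\sqrt T)$. ∎

### B.2. Proof of Lemma 8

Replace $M,K,\ell,r$ by $\lfloor M\rfloor$, $\lfloor K\rfloor+1$, $L\ell/32$ and $c_2r$, where $c_2$ is a small constant. This changes (14) by a constant factor. Now $K\ge2$, with $K=2$ in case (b).

Set $w=L/(2M)$ and $\kappa=r/\ell^2$. Then $\ell\le w/16$ and $\kappa=O(c_2)$. In case (a), $r=O(c_2)\,\delta(\ell/K)^k$. In case (b), $rw/\ell=O(c_2)\,\delta w^k$.

**Contexts.** Divide the lower half of the price range into cells $\mathbf I_1,\dots,\mathbf I_M$ of length $w$, with centers $z_1,\dots,z_M$. With $\varphi$ as in (15), put
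$$U_i=\{u:|\varphi(u)-z_i|\le\ell\}\quad(1\le i\le M),\qquad U_0=[\bar a/2,\bar a].$$
The intervals $U_1,\dots,U_M$ have length $4r/\ell$ and lie in $[0,\kappa L]$. For small $c_2$, all $M+1$ intervals are disjoint. For a small constant $c_3\le1$, let
$$n=c_3\min\{K/r^2,\ T/M,\ \Lambda Tr/\ell\}.$$
Give mass $n/T$ to each $U_i$ with $i\ge1$ and the remaining mass to $U_0$, uniformly within each interval. The density is at most $\Lambda$ provided $\Lambda_0\ge2/\bar a$.

**Demand functions.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$.

In case (a), partition $[z_i-\ell,z_i+\ell]$ into $K$ equal intervals $Z_{ij}$ with midpoints $z_{ij}$, and let
$$\psi_{ij}(p)=5r\,\chi\big(K(p-z_{ij})/(2\ell)\big).$$
In case (b), let $Z_{i1}=\{p>z_i\}$, $Z_{i2}=\{p<z_i\}$, $z_{i1}=z_i+\ell$, $z_{i2}=z_i-\ell$, and
$$\psi_{i1}(p)=-\psi_{i2}(p)=5r\,\frac{p-z_i}{\ell}\,\chi\Big(\frac{p-z_i}{w}\Big).$$
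Set $\psi_{i0}=0$. For $\theta\in\{0,\dots,K\}^M$, define
$$\psi_\theta=\sum_i\psi_{i\theta_i},\qquad f_\theta(p)=f_0(p)+\psi_\theta(p)/p .$$

To verify Assumption 1, let $s=2\ell/K$ in case (a) and $s=w$ in case (b). The summands of $\psi_\theta$ have disjoint supports. By Leibniz's rule, the $j$th derivative of $\psi_\theta(p)/p$ is $O(c_2\delta s^{k-j})$ for $0\le j\le m+1$. Use this bound with $j=m$ when $|p-p'|\ge s$, and with $j=m+1$ otherwise. It shows that $f_\theta^{(m)}$ has Hölder constant $O(c_2\delta)$. All derivatives of $f_\theta$ of orders $0,\dots,m$ are $O(c_2)$. Thus Assumption 1 holds for small $c_2$.

**Cost of a wrong price.** Let $u\in U_i$ with $i\ge1$. Up to a term independent of $p$, revenue equals
$$g(p)=-\kappa(p-\varphi(u))^2+\psi_\theta(p).$$
Put $y=|p-z_i|/\ell$. A point of any cell is at least as close to that cell's center as to $z_i$. Hence
$$|\psi_{i'j}(p)|\le5r(1\vee y)\quad\text{for all }i',j.\tag{16}$$
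For $y\ge8$, which includes all prices outside $\mathbf I_i$, it follows that
$$g(p)\le r\big(5y-(y-1)^2\big)\le-ry^2/8.\tag{17}$$
Suppose $\theta_i=j\ge1$. Then $g(z_{ij})\ge-4r+5r=r$. On $\mathbf I_i\setminus Z_{ij}$ we have $g\le0$ by construction, and outside $\mathbf I_i$ we have $g\le0$ by (17). Therefore
$$\theta_i=j\ge1,\quad u\in U_i,\quad p\notin Z_{ij}\quad\Longrightarrow\quad\mathrm{gap}(u,p)\ge r.\tag{18}$$

**Cost of information.** Let $\Gamma(p)=\sum_{i,j}\psi_{ij}(p)^2$. We claim that for every $\theta$, every $p$ and every $u$ in the support,
$$\Gamma(p)\le Cr\big(r\,\mathbb 1\{u\notin U_0\}+\mathrm{gap}(u,p)\big)\tag{19}$$
for a constant $C$.

Suppose $u\in U_i$ with $i\ge1$. At most two terms of $\Gamma(p)$ are nonzero, so (16) gives $\Gamma(p)\le50r^2(1\vee y^2)$. Also $g(z_i)\ge-r$. Combining this with (17) gives $r(1\vee y^2)\le64r+8\,\mathrm{gap}(u,p)$, and (19) follows.

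Suppose instead that $u\in U_0$. The function $\Gamma$ vanishes outside the lower half of the price range, and $\Gamma\le50r(r+\kappa L^2)=O(r)$. On the lower half, comparison with $\overline p$ gives
$$\mathrm{gap}(u,p)\ge\bar aL/4-O(c_2)\ge\bar aL/8 .$$
This proves (19).

**Averaging over instances.** Draw the coordinates $\theta_i$ independently. Each is zero with probability $1/2$ and is otherwise uniform on $\{1,\dots,K\}$. Let $R\le R^*$ be the resulting average regret. We show that $R\ge Mnr/8$, so we may suppose $R\le Mnr$.

Given the other coordinates $\theta_{-i}$, let $\mathbb P_{ij}$ be the law of the trajectory when $\theta_i=j$. The chain rule gives
$$\mathrm{KL}(\mathbb P_{i0}\,\|\,\mathbb P_{ij})\le\frac1{2\sigma^2\underline p^2}\,\mathbb E_{i0}\sum_t\psi_{ij}(p_t)^2 .$$
Average this over $i$, over $j\ge1$ and over $\theta_{-i}$. Conditioning on $\theta_i=0$ increases the expectation of a nonnegative quantity by at most a factor of two. By (19), the average divergence is therefore at most
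$$\frac{\mathbb E\sum_t\Gamma(p_t)}{\sigma^2\underline p^2MK}\le\frac{Cr(Mnr+R)}{\sigma^2\underline p^2MK}\le\frac{2Cc_3}{\sigma^2\underline p^2}\le\frac18$$
for small $c_3$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

The context $u_t$ is independent of the past and has the same law in all instances. Hence
$$\mathbb P_{ij}(p_t\in Z_{ij}\mid u_t\in U_i)\le\mathbb P_{i0}(p_t\in Z_{ij}\mid u_t\in U_i)+\mathrm{TV}(\mathbb P_{i0},\mathbb P_{ij}).$$
For fixed $i$, the sets $Z_{ij}$ are disjoint. The average of the right side is thus at most $1/K+1/4\le3/4$. By (18),
$$R\ \ge\ T\cdot M\cdot\frac nT\cdot\frac12\cdot\frac r4=\frac{Mnr}8 .$$
This is (14). ∎
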